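# Optimal-Rate Stabilization of First-Order Partial Integro-Differential Equations with Input Delay and In-Domain State Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary stabilization of a scalar first-order hyperbolic partial integro-differential equation (PIDE) with an input delay, a recycle delay, and finitely many constant delays in its reaction and Volterra source terms. The coefficients are bounded and measurable, and no smallness is assumed. We construct a state feedback and an output feedback. Both give the decay $\exp(-\kappa t\ln t+O(t))$, where $\kappa$ is explicit in terms of the delays and the delayed coefficients; if $\kappa=\infty$, every finite exponent is attained. If $\kappa<\infty$ and a one-point regularity condition holds, then for generic initial states no input improves this decay, except in the $O(t)$ term. Without that condition, the controllers still attain the supremum of the achievable exponents up to an arbitrarily small loss, and they stabilize in finite time exactly when the plant is null controllable. The output feedback keeps any prescribed exponential rate under sufficiently small errors in all delays.

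## 1. Introduction

Transport equations with integral terms describe tubular reactors, heat exchangers and other flow processes [1]. Feed lines delay the input of such a process, and recycle lines return a delayed copy of its outlet. If the reaction or exchange mechanism itself responds with a lag, the source term also depends on past values of the whole profile.

For the undelayed PIDE with a Volterra term, backstepping gives finite-time stabilization [2]. For sufficiently regular Fredholm terms, this property is equivalent to exact controllability [3]. The link between such equations and integral delay equations is developed in [4], and recent designs for the latter rest on Fredholm equations and corona problems [5, 6].

Recycle and measurement delays are compensated in [7], spatially varying recycle delays in [8], and input delays in PIDE–ODE systems in [9, 10]. The closest work is that of Zhong and Qi [11]. They combine an input delay $D_1$ with a recycle delay $D_2$ and obtain convergence in time $1+D_1+D_2$. In [7, 8, 11], only the outlet value enters the state delay. State delays in the source term and uncertain delays are left open in [11].

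Delayed source terms are better understood for parabolic equations [12]. Ma, Wang and Yu [13] show that a delayed constant multiple of the state does not affect rapid stabilizability when the semigroup is immediately compact, and they ask about hyperbolic systems. A semigroup can decay faster than every exponential without vanishing in finite time [14]. We show that this is the best possible behavior for a large class of delayed PIDEs.

The difficulty is that a delayed source term regenerates the profile from its own past, at points that the boundary input cannot act on directly. The pure transport target of [11] is then out of reach in general. We instead read the equation as an evolution in space, starting from the outlet, and study the resulting Volterra resolvent. Its growth bounds the closed-loop decay. Conversely, fast decay under arbitrary inputs bounds its growth.

The contributions are as follows.

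1. The theorem of [11] is extended to in-domain delays of any size, with bounded measurable coefficients and no compatibility conditions. The decay is $\exp(-\kappa t\ln t+O(t))$ with an explicit $\kappa$.
2. A finite $\kappa$ is shown to be sharp among all inputs, under a condition that smooth coefficients satisfy. For every plant in the class, the controllers are finite-time stabilizing if and only if the plant is null controllable.
3. One of the controllers measures only the outlet and is proved to tolerate small errors in every delay.

Several tools are borrowed. Parametrization by a boundary output comes from flatness-based control [15]. The output feedback follows the Bézout approach to spectrum assignment [16, 5, 6], and its robustness rests on high-frequency roll-off, as in [17]. The use of entire functions for superexponentially decaying solutions goes back to Henry [18].

Section 2 states the problem, and Section 3 gives the controllers and the main results. Sections 4, 5 and 6 prove well-posedness, stability and optimality. Section 7 gives examples, and Section 8 concludes.

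*Notation.* We write $\|\cdot\|$ for the norm of $L^2(0,1)$, of operators on it, and of the state space. Let $\mathcal D=\{0\le x\le y\le1\}$ and $\Pi_\sigma=\{\operatorname{Re}s\ge-\sigma\}$. For a scalar or $L^2(0,1)$-valued signal $y$ on $(0,\infty)$, extended by zero, $\hat y$ is its Laplace transform and $\|y\|_\sigma=\|e^{\sigma t}y\|_{L^2(0,\infty)}$. By the Paley–Wiener theorem, $\|y\|_\sigma$ equals the Hardy $H^2$ norm of $\hat y$ on $\operatorname{Re}s>-\sigma$, up to a fixed factor. A signal is *exponentially bounded* if $\|y\|_\sigma<\infty$ for some real $\sigma$. Constants $C$ do not depend on $t$, $\sigma$ or the initial state. The relation $p\lesssim q$ means $p\le e^{C(1+\sigma)}q$ for all $\sigma\ge0$.

## 2. Problem statement

Let $D_1,D_2>0$, $m\ge0$ and $0=\tau_0<\tau_1<\dots<\tau_m$. For $x\in(0,1)$ and $t>0$, consider

$$
u_t=-u_x+c(x)u(1,t-D_2)+\sum_{j=0}^m\Big[a_j(x)u(x,t-\tau_j)+\int_x^1f_j(x,y)u(y,t-\tau_j)\,dy\Big],\tag{1}
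$$
$$
u(0,t)=U(t-D_1).\tag{2}
$$

**Assumption 1.** The functions $c,a_j$ on $[0,1]$ and $f_j$ on $\mathcal D$ are real, bounded and Borel, and $a_0=0$.

**Remark 1.** The plant of [11] is the case $m=0$, with continuous coefficients and $c(0)=c(1)=0$. An undelayed reaction term can be removed by multiplying $u$ by $\exp(-\int_0^xa_0)$.

Write $Y(t)=u(1,t)$, $D_0=1+D_1$ and $\Theta=1+\max\{D_1,D_2,\tau_m\}$. The state is

$$
X(t)=\big(u(\cdot,t),\ u(\cdot,t+\cdot),\ Y(t+\cdot),\ U(t+\cdot)\big)
$$

in the space

$$
\mathcal X=L^2(0,1)\times L^2(-\tau_m,0;L^2(0,1))\times L^2(-D_2,0)\times L^2(-D_1,0).
$$

For $m=0$, $\|X\|^2$ is equivalent to the functional $V$ of [11].

Let $q$ be the right side of (1) without $-u_x$. Solutions are understood along characteristics:

$$
u(x,t)=u^\flat(x,t)+\int_{\max(0,x-t)}^xq(\xi,t-x+\xi)\,d\xi,\tag{3}
$$

where $u^\flat=u_0(x-t)$ for $t<x$ and $u^\flat=U(t-x-D_1)$ for $t>x$.

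On a time step of length $\epsilon$, the integral has norm at most $\sqrt\epsilon\,\|q\|_{L^2}$ in both $C_tL^2_x$ and $C_xL^2_t$. For small $\epsilon$ only the undelayed part of $q$ is unknown, so the contraction principle applies. Hence every $X_0\in\mathcal X$ and $U\in L^2_{\rm loc}[0,\infty)$ determine a unique continuous trajectory $X$, and

$$
\|X(t)\|+\sup_x\|u(x,\cdot)\|_{L^2(0,t)}\le Ce^{Ct}\big(\|X_0\|+\|U\|_{L^2(0,t)}\big).\tag{4}
$$

The plant is *null controllable* if each $X_0$ can be steered to $0\in\mathcal X$ in some finite time.

We assign an order $n_j$ to each delayed term, $j\ge1$. If $a_j\not\equiv0$, then $n_j=1$. Otherwise, $n_j\in\{2,3,\dots,\infty\}$ is the supremum of the integers $n\ge2$ for which $|f_j(x,y)|\le C(y-x)^{n-2}$ on $\mathcal D$. Set

$$
\kappa=\min_{1\le j\le m}\frac{n_j}{\tau_j}\qquad(\kappa=\infty\text{ if }m=0).\tag{5}
$$

When $\kappa<\infty$, let $\mathcal J$ be the set of minimizing indices. The next assumption is needed only for the lower bound.

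**Assumption 2.** We have $\kappa<\infty$, and there is $x_0\in[0,1)$ such that the following limits exist for all $j\in\mathcal J$ and are not all zero:

$$
\beta_j=\lim_{y\downarrow x_0}a_j(y)\quad(n_j=1),\qquad
\beta_j=\lim_{x_0<x<y,\ y\downarrow x_0}\frac{(n_j-2)!\,f_j(x,y)}{(y-x)^{n_j-2}}\quad(n_j\ge2).
$$

**Remark 2.** By Taylor's formula, Assumption 2 holds whenever $\kappa<\infty$, the $a_j$ are continuous, and $f_j\in C^\infty(\mathcal D)$ for $j\ge1$. For $m=1$, it also holds for continuous coefficients if $a_1\not\equiv0$ or $f_1(x,x)\not\equiv0$.

## 3. Control design

### 3.1. State feedback

Let $Y^0_X$ be the outlet signal generated from the state $X$ by the zero input. The first controller is

$$
U(t)=-\lim_{\epsilon\downarrow0}\frac1\epsilon\int_{D_0}^{D_0+\epsilon}Y^0_{X(t)}(r)\,dr\qquad\text{for a.e. }t>0.\tag{6}
$$

It cancels the outlet value predicted for time $t+D_0$. The averaging, as in the Lebesgue extension of [19], is needed because delayed reaction terms make the prediction only an $L^2$ function.

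### 3.2. Output feedback

We replace the delays by independent parameters $z\in\mathbb C^{m+1}$. With $z_0=1$, put

$$
a^z=\sum_{j=0}^mz_ja_j,\qquad f^z=\sum_{j=0}^mz_jf_j,\qquad F^z(x)=\exp\Big(-\int_x^1a^z\Big).
$$

For $x,\theta\ge0$ with $x+\theta\le1$, consider the kernel equation

$$
\begin{aligned}
K^z(x,\theta)=-z_{m+1}c(1-\theta)-\int_x^{1-\theta}\Big[&f^z(\xi,\xi+\theta)F^z(\xi+\theta)+a^z(\xi)K^z(\xi,\theta)\\
&+\int_0^\theta f^z(\xi,\xi+\eta)K^z(\xi+\eta,\theta-\eta)\,d\eta\Big]d\xi .
\end{aligned}\tag{7}
$$

This is a kernel equation of the type in [2], and it does not involve the delays. Let $d=(\tau_1,\dots,\tau_m,D_2)$, and define

$$
-\frac{K^z(0,\theta)}{F^z(0)}=\sum_{\nu\in\mathbb N_0^{m+1}}z^\nu b_\nu(\theta),\qquad b(t)=\sum_\nu b_\nu(t-\nu\cdot d),\tag{8}
$$

where $b_\nu=0$ outside $[0,1]$. With $\alpha_j=\int_0^1a_j$, let

$$
E(s)=\exp\Big(-\sum_{j=1}^m\alpha_je^{-s\tau_j}\Big).
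$$

This is the transform of the measure $\mathsf E=\sum_{\nu\in\mathbb N_0^m}\frac{(-\alpha)^\nu}{\nu!}\delta_{\nu\cdot\tau}$.

Let $J$ solve $J=b+b*J$ on $[0,D_0]$ and vanish elsewhere. For $t>0$, put $R(t)=(b+b*J)(t+D_0)$, and let $Q=\mathsf E*R$. The second controller is

$$
U(t)=-\int_0^tJ(t-r)U(r)\,dr-\int_0^tQ(t-r)Y(r)\,dr.\tag{9}
$$

With $P=1+\hat J$, the definitions give the Bézout identity

$$
P(1-\hat b)+e^{-sD_0}\hat R=1.\tag{10}
$$

### 3.3. Main results

**Theorem 1.** *Let Assumption 1 hold, and apply either (6) or (9) to (1)–(2). Every $X_0\in\mathcal X$ generates a unique closed-loop solution, and the following statements hold.*

*(i) For every finite $k\in(0,\kappa]$, there is $C$ such that*

$$
\|X(t)\|\le Ce^{-kt\ln t+Ct}\|X_0\|,\qquad t>0.\tag{11}
$$

*(ii) Under Assumption 2, there are a constant $C_*$ and a residual set of initial states from which every input $U\in L^2_{\rm loc}$ gives*

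$$
\limsup_{t\to\infty}e^{\kappa t\ln t+C_*t}\|X(t)\|=\infty.\tag{12}
$$

*In particular, the plant is not null controllable.*

*(iii) Suppose that, for some $k_0>0$, every initial state admits an input with $\|X(t)\|=O(e^{-k_0t\ln t})$. Then the closed loop satisfies (11) for every $k\in(0,k_0)$. Moreover, all closed-loop solutions vanish after a common finite time if and only if the plant is null controllable. Assumption 2 is not needed here.*

*(iv) If $m=0$, then (6) gives $X(t)=0$ for $t\ge1+D_1+D_2$. No choice of inputs steers all states to zero in a shorter time.*

**Theorem 2.** *Let Assumption 1 hold and let $\sigma>0$. There is $\epsilon>0$ with the following property. Suppose that the true values of $D_1,D_2,\tau_1,\dots,\tau_m$ are constants within $\epsilon$ of the values used to compute $J$ and $Q$. Then the closed loop with (9) is well posed, and $\|X(t)\|\le C_\sigma e^{-\sigma t}\|X_0\|$, where $C_\sigma$ is independent of $t$ and $X_0$.*

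Parts (i) and (iv) of Theorem 1 contain the stability and settling-time conclusions of [11, Theorem 1].

## 4. Well-posedness of the kernel equation and the closed loop

**Lemma 1.** *Equation (7) has a unique bounded Borel solution, which is entire in $z$. The functions $b$ and $J$ are bounded. For every $\sigma$, the functions $b,R,Q$ belong to $L^1(e^{\sigma t}dt)$, and $b$ depends continuously on $d$ in that space.*

*Proof.* The linear integral operator in (7) satisfies

$$
|\mathcal LK(x,\theta)|\le C\int_x^1\sup_{\xi'\ge\xi,\ \theta'}|K(\xi',\theta')|\,d\xi,
$$

uniformly for $z$ in bounded sets. Its $n$-th power therefore has norm at most $C^n/n!$. This gives uniqueness and the convergence of the successive approximations. These are entire in $z$, so their limit is too.

Cauchy's estimates give $\sum_\nu\|b_\nu\|_\infty\varrho^{|\nu|}<\infty$ for every $\varrho>0$. Thus the series for $b$ converges uniformly and in $L^1(e^{\sigma t}dt)$, locally uniformly in $d$. Continuity in $d$ follows from continuity of translations in $L^1$.

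Finally, $J$ solves a Volterra equation with bounded kernel on a bounded interval, and $\mathsf E$ has all exponential moments. This gives the claims on $J$, $R$ and $Q$. ∎

From now on, $z=(e^{-s\tau_1},\dots,e^{-s\tau_m},e^{-sD_2})$. On $L^2(0,1)$, define

$$
S\phi(x)=\int_x^1\phi,\qquad 
\mathcal B(s)\phi(x)=a^z(x)\phi(x)+\int_x^1f^z(x,y)e^{-s(y-x)}\phi(y)\,dy .
$$

The operator $T(s)=S\mathcal B(s)$ is a Volterra operator with kernel

$$
T(x,y;s)=\sum_{j=0}^me^{-s\tau_j}\Big[a_j(y)+\int_x^yf_j(\xi,y)e^{-s(y-\xi)}d\xi\Big],\qquad x<y.\tag{13}
$$

This kernel is bounded uniformly on each $\Pi_\sigma$. Hence $A(s)=(I+T(s))^{-1}$ is entire and bounded on each $\Pi_\sigma$. Set

$$
\Gamma(\sigma)=1+\sup_{s\in\Pi_\sigma}\|A(s)\|.
$$

Let $W(\cdot,s)$ be the continuous solution of

$$
(I+T(s))W=1-e^{-sD_2}S\big[e^{-s(1-\cdot)}c\big],\tag{14}
$$

and put $G(s)=W(0,s)$. By (7) and Fubini's theorem, $F^z(x)+\int_0^{1-x}K^z(x,\theta)e^{-s\theta}d\theta$ solves (14). Therefore

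$$
G=E(1-\hat b).\tag{15}
$$

Equation (14), together with its value at $x=0$, also gives

$$
\sup_{\Pi_\sigma}\big(\|W\|+|G|\big)\lesssim\Gamma(\sigma).\tag{16}
$$

**Lemma 2.** *Let $U$ be exponentially bounded, and put $w(x,s)=e^{-s(1-x)}\hat u(x,s)$. For large $\operatorname{Re}s$,*

$$
w=W\hat Y-Ah,\qquad G\hat Y=e^{-sD_0}\hat U+\hat g.\tag{17}
$$

*Here $h$ and $g$ depend only on $X_0$, and linearly. The $H^2$ norms of $Ah$ and $\hat g$ on $\operatorname{Re}s>-\sigma$ are $\lesssim\Gamma(\sigma)\|X_0\|$.*

*Proof.* Let $q_0$ be the part of $q$ produced by the initial histories. It consists of the recycle term for $t<D_2$ and the $j$-th bracket of (1) for $t<\tau_j$. By (4), we may transform (3), which gives

$$
w=\hat Y-S\big[e^{-s(1-\cdot)}(u_0+\hat q)\big].
$$

Substituting $\hat q$ and using (14) yields the first identity, with

$$
h=S\big[e^{-s(1-\cdot)}(u_0+\hat q_0)\big].\tag{18}
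$$

For each $x$, $h(x,\cdot)$ is the transform of

$$
t\mapsto u_0(1-t)\mathbf 1_{t<1-x}+\int_x^1q_0(\xi,t-1+\xi)\,d\xi.
$$

This function is supported in $[0,\Theta]$ and has $L^2$ norm at most $C\|X_0\|$. The bound on $Ah$ follows.

Let $v(t)=U(t-D_1)\mathbf 1_{t<D_1}$. Evaluation at $x=0$ gives the second identity, with

$$
\hat g=e^{-s}\hat v+h(0,s)-\int_0^1T(0,y;s)(Ah)(y,s)\,dy.\tag{19}
$$

Each term obeys the stated bound. ∎

**Proposition 1.** *Each controller determines a unique input in $L^2_{\rm loc}$, and this input is exponentially bounded. For (9), this remains true with mismatched delays. Law (6) holds if and only if $Y=0$ a.e. on $(D_0,\infty)$.*

*Proof.* By (15), $1/G$ is the transform of

$$
\mathsf H=\mathsf E^{-1}*(\delta_0+b+b*b+\cdots).
$$

Both $\mathsf H$ and its convolution inverse are finite measures for a weight $e^{-\sigma_0t}$ with $\sigma_0$ large. Near $t=0$, $\mathsf H$ is $\delta_0$ plus a bounded function. Lemma 2, linearity and causality give, for every input,

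$$
Y=Y^0_{X_0}+(\mathsf H*U)(\cdot-D_0).\tag{20}
$$

Apply (20) from time $t$. For a.e. small $r>0$,

$$
Y(t+D_0+r)=Y^0_{X(t)}(D_0+r)+U(t+r)+O\Big(\int_t^{t+r}|U|\Big).
$$

Average over $r\in(0,\epsilon)$. At every common Lebesgue point of $U$ and $Y(\cdot+D_0)$, the limit in (6) exists and equals $Y(t+D_0)-U(t)$. Thus (6) is equivalent to $Y=0$ on $(D_0,\infty)$. By (20), this means $\mathsf H*U=-Y^0_{X_0}(D_0+\cdot)$, which has a unique solution, and that solution is exponentially bounded.

For (9), substitute (20), written for the true delays. The result is a Volterra convolution equation of the second kind for $U$, with exponentially bounded forcing. Its kernel has norm less than one in $L^1(e^{-\sigma_0t}dt)$ for large $\sigma_0$. The Neumann series gives existence, uniqueness and the exponential bound. ∎

**Remark 3.** In the setting of [11], the controller of that paper also forces $Y=0$ after time $D_0$. It therefore generates the same input as (6).

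## 5. Stability analysis

### 5.1. Decay of the nominal closed loop

**Lemma 3.** *Every trajectory with exponentially bounded input satisfies*

$$
\|X(t)\|\lesssim\Gamma(\sigma)e^{-\sigma t}\big(\|Y\|_\sigma+\|X_0\|\big).\tag{21}
$$

*Under either controller, with exact delays,*

$$
\|X(t)\|\lesssim\Gamma(\sigma)^{2m+2}e^{-\sigma t}\|X_0\|.\tag{22}
$$

*Proof.* By (17),

$$
e^{-s}\hat u=e^{-sx}(W\hat Y-Ah),\qquad e^{-sD_0}\hat U=G\hat Y-\hat g.
$$

The Paley–Wiener theorem and (16) give $\|u\|_\sigma+\|U\|_\sigma\lesssim\Gamma(\sigma)(\|Y\|_\sigma+\|X_0\|)$. Formula (3) gives

$$
\|X(t)\|^2\le C\int_{\max(0,t-\Theta)}^t\big(\|u\|^2+Y^2+U^2\big)+C\|X_0\|^2\mathbf 1_{t\le\Theta}.
$$

These two estimates prove (21).

Under (6), Proposition 1, (20) and (4) give $\|Y\|_\sigma\lesssim\|X_0\|$, and (22) follows.

Under (9), we have $P\hat U=-E\hat R\hat Y$. With (10), (15) and (17), this gives $\hat Y=P\hat g/E$. Since $|P|\lesssim1$ on $\Pi_\sigma$, it remains to bound $1/E$.

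Let $\Lambda=\ln\sup_{\Pi_\sigma}|G|$. As $\omega\to\infty$, we have $\hat b(-\sigma+i\omega)\to0$. By (15), the trigonometric polynomial

$$
\ln|E(-\sigma+i\omega)|=-\sum_{j=1}^m\alpha_je^{\sigma\tau_j}\cos\omega\tau_j
$$

has upper limit at most $\Lambda$. By almost periodicity, it is at most $\Lambda$ everywhere. The nonnegative function $\Lambda-\ln|E|$ has mean value $\Lambda$, which therefore bounds its Fourier coefficients. Hence $|\alpha_j|e^{\sigma\tau_j}\le2\Lambda$, and

$$
\sup_{\Pi_\sigma}|1/E|\le e^{2m\Lambda}\lesssim\Gamma(\sigma)^{2m}.
$$

Thus $\|Y\|_\sigma\lesssim\Gamma(\sigma)^{2m+1}\|X_0\|$, and (21) gives (22). ∎

We use (22) in two ways.

**(A)** If $\ln\Gamma(\sigma)\le Ce^{\sigma/k}$, then the choice $\sigma=k\max(\ln t,0)$ gives (11).

**(B)** If $\ln\Gamma(\sigma)\le C(1+\sigma)$, then letting $\sigma\to\infty$ shows that all closed-loop solutions vanish after a common finite time.

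*Proof of Theorem 1(i).* Existence and uniqueness follow from Proposition 1. Let $l_0=1$, and let $1\le l_j\le n_j$ be integers for $j\ge1$. On $\Pi_\sigma$, the $j$-th term of (13) is bounded by

$$
Ce^{\sigma\tau_j}e^{\sigma(y-x)}(y-x)^{l_j-1}.\tag{23}
$$

Since $k\le\kappa$, we can choose $l_j\ge k\tau_j$. Equip $L^2(0,1)$ with the norm $\|e^{(\sigma+\Lambda)x}\phi\|$, where $\Lambda>0$. By Young's inequality, $T(s)$ has norm at most

$$
C\sum_{j=0}^me^{\sigma\tau_j}\Lambda^{-l_j}.\tag{24}
$$

This is at most $1/2$ for $\Lambda=C_1e^{\sigma/k}$ with $C_1$ large. In the original norm, $\|A(s)\|\le2e^{\sigma+\Lambda}$, so (A) applies. ∎

*Proof of Theorem 1(iv).* Let $m=0$ and $t_F=D_0+D_2$. By (3),

$$
u(x,t)=Y(t+1-x)-\int_x^1q(\xi,t+\xi-x)\,d\xi.
$$

For $t>t_F$, both the outlet term and the recycle term vanish. Let $\psi(x)$ be the norm of $e^{-\sigma_0t}u(x,t)$ in $L^2(t_F,\infty)$, with $\sigma_0$ large. Then $\psi$ is bounded and $\psi(x)\le C\int_x^1\psi$, so $\psi=0$. Thus $u=0$ after $t_F$, $U=0$ after $t_F-D_1$, and $Y=0$ after $t_F-D_2$. This means $X(t)=0$ for $t\ge t_F$.

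For minimality, let $0<\epsilon<\min(D_1,D_2)$. Start from rest and apply a nonzero input during $(-\epsilon,0)$. By (20) and the invertibility of $\mathsf H$, the outlet is not identically zero on $(D_0-\epsilon,D_0)$, whatever input is used for $t>0$. Hence $X(t_F-\epsilon)\ne0$ for every such input. ∎

### 5.2. Delay mismatch

*Proof of Theorem 2.* Primes denote quantities of the true plant. From (9) and (17),

$$
\Delta\hat Y=P\hat g',\qquad \Delta=PG'+e^{-sD_0'}E\hat R.
$$

By (10) and (15),

$$
\frac{\Delta}{E'}-1=P(\hat b-\hat b')+\hat R\Big(e^{-sD_0'}\frac E{E'}-e^{-sD_0}\Big).
$$

Let the mismatch tend to zero. The first term on the right tends to zero uniformly on $\Pi_\sigma$, by Lemma 1. The last bracket is uniformly bounded on $\Pi_\sigma$ and tends to zero on compact sets. Also, $\hat R(s)\to0$ as $|s|\to\infty$ in $\Pi_\sigma$, by the Riemann–Lebesgue lemma. So the second term tends to zero uniformly as well.

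For small mismatch, therefore, $|\Delta|\ge|E'|/2$ on $\Pi_\sigma$, and $1/\Delta$ is bounded there. Lemma 2 gives $\|Y\|_\sigma\le C_\sigma\|X_0\|$. Estimate (21) for the true plant completes the proof. ∎

## 6. Optimality of the decay

Let $\Psi_y(\omega)=y/(\pi(y^2+\omega^2))$. We use the Poisson–Jensen inequality [20, Chapter II]: if $F$ is entire and bounded on $\Pi_\sigma$, then for $y>0$,

$$
\ln|F(-\sigma+y+i\omega_0)|\le\int_{\mathbb R}\ln|F(-\sigma+i\omega)|\,\Psi_y(\omega-\omega_0)\,d\omega.\tag{25}
$$

### 6.1. Open-loop decay bounds the resolvent

Let $\rho\ge0$ satisfy $\rho(0)=1$, and suppose that

$$
M(\sigma)=\sup_{t\ge0}\,[(\sigma+1)t+\ln\rho(t)]<\infty\qquad\text{for all }\sigma\ge0.
$$

Let $\mathcal X_\rho$ be the set of initial states for which some input and some constant $C_X$ give $\|X(t)\|\le C_X\rho(t)$ for all $t\ge0$.

**Lemma 4.** *If $\mathcal X_\rho$ is not meagre, there are $s_0>0$ and $C$ such that, for all $\sigma\ge0$ and $\omega_0\in\mathbb R$,*

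$$
\int_{\mathbb R}\ln\big(1+\|A(-\sigma+i\omega)\|\big)\Psi_{\sigma+s_0}(\omega-\omega_0)\,d\omega\le C(1+\sigma)+2M(\sigma).\tag{26}
$$

*Proof.* The trajectories in the definition of $\mathcal X_\rho$ form a Banach space, normed by the least $C_X$. Completeness follows from (4), because the recent input is part of the state. The map from a trajectory to its initial state is bounded and has nonmeagre range. By the open mapping theorem, every $X_0$ has a trajectory with $\|X(t)\|\le C\rho(t)\|X_0\|$. By linearity, complex data are also allowed.

The restrictions of $Y$ and $U$ to short time intervals are components of $X$. Summing over such intervals shows that $\hat u,\hat Y,\hat U$ are entire and that

$$
\|\hat u(s)\|+|\hat Y(s)|+|\hat U(s)|\le Ce^{M(\sigma)}\|X_0\|,\qquad s\in\Pi_\sigma.\tag{27}
$$

In particular, (17) holds for all $s$.

First take the initial state whose only nonzero component is the input history, with $v(t)=e^{i\omega_0t}$ on $(0,D_1)$. Mark its trajectory by a star. Here $h=0$, so (17) and (19) give

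$$
w^*=W\hat Y^*,\qquad G\hat Y^*=e^{-s}\big(\hat v+e^{-sD_1}\hat U^*\big).
$$

At $s=s_0+i\omega_0$, we have $\hat v=(1-e^{-s_0D_1})/s_0$. Both $\hat U^*$ and $G$ are bounded on $\Pi_0$, independently of $\omega_0$. Fixing $s_0$ large, we obtain

$$
|\hat Y^*(s_0+i\omega_0)|\ge\epsilon_0>0\qquad\text{for all }\omega_0.\tag{28}
$$

Next take the initial state $(\phi,0,0,0)$. Eliminating $W$ between the two trajectories, by (17) and (18), gives

$$
\hat Y^*\,AS\big[e^{-s(1-\cdot)}\phi\big]=\hat Yw^*-\hat Y^*w.
$$

Fix $s$ with $\operatorname{Re}s=-\sigma$. Since $\phi$ is arbitrary, (27) implies $|\hat Y^*|\,\|AS\|\lesssim e^{2M(\sigma)}$. Now $A=I-AS\mathcal B$, $\|\mathcal B\|\lesssim1$ and $M\ge0$. Consequently

$$
|\hat Y^*(s)|\,\big(1+\|A(s)\|\big)\lesssim e^{2M(\sigma)}.
$$

Take logarithms and integrate against $\Psi_{\sigma+s_0}(\cdot-\omega_0)$. Inequalities (25) and (28) give (26). ∎

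*Proof of Theorem 1(iii).* Suppose that (26) holds, and let $\sigma'>\sigma\ge0$. Apply (25) on $\Pi_{\sigma'}$ to the matrix elements of $A$, and use $\Psi_y\le(y'/y)\Psi_{y'}$ for $y\le y'$. On the line $\operatorname{Re}s=-\sigma$, this gives

$$
\ln\|A(s)\|\le\frac{\sigma'+s_0}{\sigma'-\sigma}\big[C(1+\sigma')+2M(\sigma')\big].\tag{29}
$$

By the maximum principle for bounded functions, the same bound holds on $\Pi_\sigma$.

For the first assertion, take $\rho=e^{-k_0t\ln t}$. Then $\mathcal X_\rho=\mathcal X$ and $M(\sigma)\le Ce^{\sigma/k_0}$. With $\sigma'=\sigma+1$, we get $\ln\Gamma(\sigma)\le C(1+\sigma)e^{\sigma/k_0}$. Thus (A) applies for every $k<k_0$.

If the plant is null controllable, then $\mathcal X$ is the union of the sets $\mathcal X_\rho$ with $\rho=\mathbf 1_{[0,N]}$, $N\in\mathbb N$. By Baire's theorem, one of them is not meagre, and for it $M(\sigma)=N(\sigma+1)$. With $\sigma'=2\sigma+1$, (29) gives $\ln\Gamma(\sigma)\le C(1+\sigma)$, so (B) applies. The converse is immediate. ∎

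### 6.2. Growth of the resolvent

**Lemma 5.** *Under Assumption 2, there are $\epsilon_1>0$ and, for all large $\sigma$, sets $\Omega_\sigma\subset[-\sigma,\sigma]$ of measure at least $\epsilon_1\sigma$ such that*

$$
\ln\|A(-\sigma+i\omega)\|\ge\epsilon_1e^{\sigma/\kappa},\qquad\omega\in\Omega_\sigma.
$$

*Proof. Step 1: a model operator.* Define

$$
\chi_\omega(\mu)=1+\sum_{j\in\mathcal J}\beta_je^{-i\omega\tau_j}\mu^{-n_j}.
$$

Since $n_j=\kappa\tau_j$ on $\mathcal J$, we have $\chi_\omega(\mu)=\chi_0(\mu e^{i\omega/\kappa})$. These $n_j$ are distinct, so $\chi_0$ is a nonconstant polynomial in $1/\mu$ with constant term $1$. Rotating one of its zeros, we find $\omega_*\in\mathbb R$ and $\mu_*>0$ with $\chi_{\omega_*}(\mu_*)=0$. Choose $\gamma\in(0,\mu_*)$ such that $\chi_{\omega_*}$ has no zero on $\operatorname{Re}\mu=\gamma$.

On $\mathcal H=L^2((0,\infty),e^{2\gamma r}dr)$, let

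$$
\mathcal N\phi(r)=\int_0^\infty N(\varrho)\phi(r+\varrho)\,d\varrho,\qquad 
N(\varrho)=\sum_{j\in\mathcal J}\beta_je^{-i\omega_*\tau_j}\frac{\varrho^{n_j-1}}{(n_j-1)!}.
$$

The function $\phi_*(r)=e^{-\mu_*r}$ lies in $\mathcal H$ and satisfies $(I+\mathcal N)\phi_*=0$.

On the whole line, with the same weight, $I+\mathcal N$ is the Fourier multiplier given by $\chi_{\omega_*}$ on $\operatorname{Re}\mu=\gamma$. It is therefore invertible there. Moreover, $\mathcal N\phi(r)$ involves only values of $\phi$ to the right of $r$. Extending by zero, inverting and restricting thus gives a bounded right inverse $\mathcal R$ of $I+\mathcal N$ on $\mathcal H$.

*Step 2: rescaling.* For small $\delta\in(0,1-x_0)$, let

$$
\Omega_\sigma=\{|\omega|\le\sigma:\ \operatorname{dist}(\omega,\omega_*+2\pi\kappa\mathbb Z)\le\delta\}.
$$

Take $s=-\sigma+i\omega$ with $\omega\in\Omega_\sigma$, and put $\lambda=e^{\sigma/\kappa}$ and $\ell=\delta\lambda$. For $0<r<r'<\ell$, set

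$$
N_s(r,r')=\lambda^{-1}T(x_0+r/\lambda,\ x_0+r'/\lambda;\ s).
$$

With $\varrho=r'-r$ and $y=x_0+r'/\lambda$, the $j$-th term of $N_s$ is

$$
e^{-i\omega\tau_j}\lambda^{\kappa\tau_j-1}\Big[a_j(y)+\lambda^{-1}\int_0^\varrho f_j(y-\eta/\lambda,\,y)\,e^{-s\eta/\lambda}d\eta\Big].
$$

We compare these terms with those of $N$. Note that $|s|/\lambda\le2\sigma/\lambda\to0$.

- If $j\notin\mathcal J$, including $j=0$, choose $l_j>\kappa\tau_j$ in (23). The term is $O(\lambda^{\kappa\tau_j-l_j}\varrho^{l_j-1}e^{\sigma\varrho/\lambda})$.
- If $j\in\mathcal J$ and $n_j=1$, then $a_j(y)=\beta_j+o(1)$ as $\delta\to0$. The integral contributes $O(\lambda^{-1}\varrho e^{\sigma\varrho/\lambda})$.
- If $j\in\mathcal J$ and $n_j\ge2$, then $a_j=0$, and uniformly as $\delta\to0$,
$$
\lambda^{n_j-2}f_j(y-\eta/\lambda,y)=(\beta_j+o(1))\frac{\eta^{n_j-2}}{(n_j-2)!}.
$$

For $j\in\mathcal J$, the factor $e^{-i\omega\tau_j}$ has period $2\pi\kappa$, so it differs from $e^{-i\omega_*\tau_j}$ by $O(\delta)$. Also, $|e^{-s\eta/\lambda}-1|\le(|s|\eta/\lambda)e^{|s|\eta/\lambda}$. Hence, for any $\varepsilon>0$, taking first $\delta$ small and then $\sigma$ large gives

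$$
|N_s(r,r')-N(r'-r)|\le\varepsilon e^{\gamma(r'-r)/2}.
$$

Let $\mathcal E$ be the integral operator whose kernel is $N_s(r,r')-N(r'-r)$ for $0<r<r'<\ell$ and zero elsewhere. By Young's inequality, its norm on $\mathcal H$ is at most $2\varepsilon/\gamma$.

*Step 3: an approximate null vector.* Fix $\varepsilon$ small, with a corresponding $\delta$, and put $\phi=(I+\mathcal R\mathcal E)^{-1}\phi_*$. Then, uniformly in $s$,

$$
\|\phi\|_{\mathcal H}\le C,\qquad\|\phi\|_{L^2(0,1)}\ge\tfrac12\|\phi_*\|_{L^2(0,1)}.
$$

Since $(I+\mathcal N)(I+\mathcal R\mathcal E)=I+\mathcal N+\mathcal E$, we have $(I+\mathcal N+\mathcal E)\phi=0$. For $0<r<\ell$, this reads

$$
\phi(r)+\int_r^\ell N_s(r,r')\phi(r')\,dr'=-\int_\ell^\infty N(r'-r)\phi(r')\,dr'.\tag{30}
$$

Because $N$ is a polynomial, the Cauchy–Schwarz inequality bounds the right side by $Ce^{-\gamma\ell/2}$.

Return to the variable $x=x_0+r/\lambda$, and extend the right side of (30) by zero outside $(x_0,x_0+\delta)$. Since $T(s)$ is a Volterra operator, $A(s)$ maps this function to one that agrees with the rescaled $\phi$ on $(x_0,x_0+\delta)$. Therefore

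$$
\|A(s)\|\ge C^{-1}\ell^{-1/2}e^{\gamma\ell/2},
$$

and $\ln\|A(s)\|\ge\gamma\delta e^{\sigma/\kappa}/4$ for large $\sigma$. By periodicity, $\Omega_\sigma$ occupies a fixed positive fraction of $[-\sigma,\sigma]$ for large $\sigma$. ∎

*Proof of Theorem 1(ii).* Take $\rho=e^{-\kappa t\ln t-C_*t}$, for which

$$
M(\sigma)=\kappa e^{(1-C_*)/\kappa-1}e^{\sigma/\kappa}.
$$

Suppose that $\mathcal X_\rho$ is not meagre. For $\sigma\ge s_0$ and $|\omega|\le\sigma$, we have $\Psi_{\sigma+s_0}(\omega)\ge1/(4\pi\sigma)$. Lemma 4 with $\omega_0=0$ and Lemma 5 give, for all large $\sigma$,

$$
\frac{\epsilon_1^2}{4\pi}e^{\sigma/\kappa}\le C(1+\sigma)+2\kappa e^{(1-C_*)/\kappa-1}e^{\sigma/\kappa}.
$$

The constant $\epsilon_1$ depends only on the plant. Choose $C_*$ so that $2\kappa e^{(1-C_*)/\kappa-1}<\epsilon_1^2/(4\pi)$. The inequality then fails as $\sigma\to\infty$, so $\mathcal X_\rho$ is meagre.

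Outside $\mathcal X_\rho$, the continuous function $\|X(t)\|/\rho(t)$ is unbounded for every input. This is (12). ∎

## 7. Examples

**Example 1.** The plant simulated in [11] has $c(x)=\sin\pi x$ and Volterra kernel $e^{x+y^2}$. Suppose that its Volterra term acts with a delay $\tau>0$. Then $\kappa=2/\tau$, for all $D_1$ and $D_2$. Adding a term $a(x)u(x,t-\tau)$, with $a\not\equiv0$ continuous and arbitrarily small, lowers $\kappa$ to $1/\tau$. In both cases, Theorem 1(ii) rules out finite-time stabilization.

More generally, suppose that for $j\ge1$ the $a_j$ are continuous and the $f_j$ are real analytic near $\mathcal D$. A nonzero analytic kernel has finite order. By Remark 2 and Theorem 1, finite-time stabilization is then possible if and only if all the delayed in-domain terms vanish.

**Example 2.** Let $m=2$, with $\tau_1=1$, $a_1=1$, $\tau_2=4$, $a_2=0$ and $f_2=y-x$. Then $n_1=1$, $n_2=3$ and $\kappa=3/4$. The smoother term determines the optimal decay because its delay is longer.

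**Example 3.** Suppose that, for all $j\ge1$, we have $a_j=0$ and $f_j(x,y)=0$ whenever $y-x<\delta$, for some $\delta>0$. The delayed terms of (13) then vanish for $y-x<\delta$. The bound (24) can be replaced by $C(1+e^{\sigma\tau_m-\delta\Lambda})/\Lambda$. This is at most $1/2$ for $\Lambda=C_1(1+\sigma)$ with $C_1$ large. By (B), both controllers stabilize in finite time, whatever the size of the kernels.

## 8. Conclusion

A first-order PIDE with input, recycle and in-domain delays can be stabilized faster than any exponential, using either the state or the outlet alone. Under Assumption 2, the best exponent of $t\ln t$ is $\min_jn_j/\tau_j$. Under Assumption 1 alone, the controllers converge in finite time whenever open-loop null control is possible.

We have not determined the best constant in the $O(t)$ term, or the minimal settling time when $m\ge1$. Robustness is proved only for the output feedback and for small constant errors in the delays. Time-varying in-domain delays and systems with several transport speeds remain to be studied.
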